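# TWO IDENTITIES FOR THE CRITICAL LEARNING RATE OF LINEAR SGD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This note gives short proofs of the learning rate thresholds stated by Bulatov and Grossman for mean-square convergence of SGD on noiseless least squares with i.i.d. observations. For centered Gaussian observations, we exhibit a weighted squared error whose weights do not depend on the learning rate. Its expectation decreases below the critical rate, is conserved at that rate, and increases above it, so one identity proves both necessity and sufficiency. For arbitrary observations with finite fourth moments, the criterion follows from a second identity, which expresses a trace as the expectation of a square. The thresholds are known, and the contribution is the proofs.

## 1 Overview

We work in the setting of [1]. Observations $x_0,x_1,\ldots$ are independent copies of a random vector $x\in\mathbb R^d$ with $E\|x\|^4<\infty$, and labels are $y_k=x_k'w^*$. Under SGD with least squares loss and learning rate $\alpha>0$, the error $\eta_k=w_k-w^*$ evolves as

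$$\eta_{k+1}=J_k\eta_k,\qquad J_k=I-\alpha x_kx_k'.$$

The Hessian $H=E[xx']\ne0$ has eigenvalues $s_1,\ldots,s_d$, which we may take to be positive.¹ After an orthogonal change of coordinates, $H=\operatorname{diag}(s)$.

There are three thresholds to determine:

- Gradient descent converges from every starting point iff $\alpha<\alpha_a^{\rm gd}$.
- One SGD step strictly reduces the expected squared distance to $w^*$, from every point other than $w^*$, iff $\alpha<\alpha_m$ (monotonic convergence).
- SGD satisfies $E\|\eta_k\|^2\to0$ from every starting point iff $\alpha<\alpha_a$ (asymptotic convergence).

As in the derivations of [1], convergence of SGD always means convergence in mean square.

**Gaussian observations.** The main result of [1] says that for $x\sim N(0,H)$,

$$\frac{2}{\alpha_a^{\rm gd}}=\|H\| \tag{1}$$

$$\frac{2}{\alpha_m}=2\|H\|+\operatorname{Tr}H \tag{2}$$

$$\frac{2}{\alpha_a}=\rho(A),\qquad A_{ij}=2s_i\delta_{ij}+s_i \tag{3}$$

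where $\rho$ is the spectral radius. Our proof allows repeated eigenvalues. It also shows that, from every $\eta_0\neq0$, the error $E\|\eta_k\|^2$ decays exponentially for $\alpha<\alpha_a$, stays between two positive constants for $\alpha=\alpha_a$, and grows exponentially for $\alpha>\alpha_a$.

**General observations.** Now assume only finite fourth moments, and let $\prec$ denote the strict Loewner order. Monotonic convergence is equivalent to

$$\alpha E[xx'xx']\prec 2H. \tag{4}$$

Asymptotic convergence is equivalent to each of

$$\alpha E[xx'\otimes xx']\prec H\otimes I+I\otimes H, \tag{5}$$

$$\alpha E[(x'Sx)^2]<2E[x'S^2x]\quad\text{for all symmetric }S\neq0. \tag{6}$$

Eq 1 is immediate, because gradient descent multiplies coordinate $i$ of the error by $1-\alpha s_i$. Section 3 proves Eqs 2 and 4 by expanding a square, and Section 4 proves Eqs 3, 5 and 6. A reader interested only in Eq 3 needs just the moment formula in Eq 8 and Section 4.2.

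¹ If $H$ is singular, let $w^*$ be the solution nearest to $w_0$. Then $\eta_0$ and, almost surely, all $x_k$ lie in the range of $H$. We work in that subspace and read Eqs 4–6 there. Zero eigenvalues contribute zero rows to $A$, so they do not affect Eqs 1–3.

### 1.1 Example

Take centered Gaussian observations with $H=\operatorname{diag}(5,9)$. Then

$$A=\begin{pmatrix}15&5\\9&27\end{pmatrix},\qquad \rho(A)=30,\qquad \alpha_a^{\rm gd}=\frac29,\qquad \alpha_m=\frac1{16},\qquad \alpha_a=\frac1{15}.$$

For $1/16<\alpha<1/15$, SGD converges even though a step can increase the expected squared error. Measure an error $u$ by $V(u)=3u_1^2+5u_2^2$ instead. One step changes $V$ in expectation by exactly

$$\alpha\,(30\alpha-2)\,(15u_1^2+45u_2^2).$$

For every $u\ne0$, this has the sign of $\alpha-1/15$. Section 4.2 constructs such weights for every covariance.

## 2 Previous results

**Gaussian observations.** The threshold $\alpha_a$ is classical in adaptive filtering, where the algorithm is called LMS. Horowitz and Senne [2] and Feuer and Weinstein [3] obtained it by studying a characteristic equation. In our notation their condition is

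$$\alpha\|H\|<1,\qquad \sum_i\frac{\alpha s_i}{2-2\alpha s_i}<1.$$

Foley and Boland [4] replaced the analysis of roots with a theorem of Gantmacher. Bulatov and Grossman [1] reached the form in Eq 3 from a generalized eigenvalue problem of size $d^2$, using power iteration and Lyapunov equations and assuming distinct eigenvalues.

The simplest earlier proof we know is that of Valeyre [5, Theorem 1], which also covers label noise. It starts from the $d\times d$ matrix

$$B=I-2\alpha H+2\alpha^2H^2+\alpha^2ss',$$

which updates the mean squared coordinates of the error. It then takes four steps:

1. Positive definiteness of $B$ reduces convergence to $I-B\succ0$.
2. After a case split on the diagonal part, a rank-one perturbation criterion gives the scalar condition above.
3. Above the threshold, test vectors in two cases show that $B$ has an eigenvalue greater than 1.
4. The Perron–Frobenius theorem gives divergence from every nonzero initial error.

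Section 4.2 uses the same fourth moments and the same scalar equation, but replaces all four steps with one identity, Eq 13. It never examines the spectrum of $B$.

Tracking weighted squared errors is a standard technique in adaptive filtering [6]. Our weights also appear in [5], up to scale, as the test vector of step 3 evaluated at the critical rate. The simplification comes from keeping these critical weights at *every* learning rate, which makes the expected change factor.

**General observations.** Défossez and Bach [7] proved that Eq 6 is sufficient and conjectured that its threshold is sharp. Necessity is credited in [1] to Jain et al. [8]. Mulayoff and Michaeli [9] derive the exact threshold, including for mini-batches, from a structure theorem for sums of Kronecker squares. That theorem sorts eigenvectors into symmetric and skew-symmetric matrices, and shows that the top eigenvalue is dominant and has a positive semidefinite eigenvector.

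The delicate point is to exclude eigenvalues $\le-1$ of the second-moment operator. In [1] this operator is said to be positive semidefinite, which can fail (Appendix A). We use the trace identity in Eq 10, which needs no information about eigenvectors. The underlying principle, that nonnegative power sums force the spectral radius to be an eigenvalue, is classical; see Friedland [10]. Traces of Kronecker powers have also been used to study the joint spectral radius [11].

None of these results is assumed below.

## 3 Proof of the monotonic threshold

Write $J=I-\alpha xx'$ and fix $u\in\mathbb R^d$. Expanding the square gives

$$E\|Ju\|^2=\|u\|^2-\alpha\,u'\big(2H-\alpha E[xx'xx']\big)u. \tag{7}$$

This is less than $\|u\|^2$ for all $u\neq0$ exactly when Eq 4 holds.

### 3.1 Gaussian case

The coordinates $x^{(i)}$ of $x$ are independent and centered, with second moments $s_i$ and fourth moments $3s_i^2$. Hence

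$$E[x^{(i)}\,x'u]=s_iu_i,\qquad E\big[(x^{(i)}\,x'u)^2\big]=2s_i^2u_i^2+s_i\sum_js_ju_j^2. \tag{8}$$

Summing the second formula over $i$ gives $u'E[xx'xx']u$, so Eq 7 becomes

$$E\|Ju\|^2=\|u\|^2-\alpha\sum_j\big(2-\alpha(2s_j+\operatorname{Tr}H)\big)s_ju_j^2.$$

All coefficients in the sum are positive iff $\alpha(2\|H\|+\operatorname{Tr}H)<2$. This proves Eq 2. ∎

## 4 Proof of the asymptotic threshold

For general observations, consider the symmetric matrix

$$M=E[J\otimes J]=I-\alpha\big(H\otimes I+I\otimes H-\alpha E[xx'\otimes xx']\big).$$

Eq 5 says that every eigenvalue of $M$ is less than 1. Put $\Pi_k=J_{k-1}\cdots J_0$, so that $\eta_k=\Pi_k\eta_0$. By independence,

$$M^k=E[\Pi_k\otimes\Pi_k]. \tag{9}$$

Asymptotic convergence means that every entry of $\Pi_k$ tends to zero in mean square. The entries of $M^k$ are the expected products of two entries of $\Pi_k$, squares included. By Cauchy–Schwarz, asymptotic convergence is therefore equivalent to $M^k\to0$, that is, to all eigenvalues of $M$ lying in $(-1,1)$. In particular, it implies Eq 5.

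Conversely, assume Eq 5 and take traces in Eq 9:

$$\boxed{\operatorname{Tr}M^k=E\big[(\operatorname{Tr}\Pi_k)^2\big]\ge0.} \tag{10}$$

Let $k\to\infty$ through odd values. The contribution to $\operatorname{Tr}M^k$ of the eigenvalues in $(-1,1)$ tends to zero. Any other eigenvalue is at most $-1$ and contributes at most $-1$, which would make the trace negative for large $k$. So all eigenvalues lie in $(-1,1)$, and SGD converges. ∎

### 4.1 Moment form

Evaluate both sides of Eq 5 as quadratic forms at $\operatorname{vec}S$. The condition becomes

$$\alpha E[(x'Sx)^2]<Q(S):=\sum_{i,j}(s_i+s_j)S_{ij}^2\quad\text{for all real }d\times d\text{ matrices }S\ne0.$$

Split $S=S_{\rm sym}+S_{\rm skew}$. The left side depends only on $S_{\rm sym}$, while $Q(S)=Q(S_{\rm sym})+Q(S_{\rm skew})$ and $Q$ is positive definite. It is therefore enough to test symmetric $S\neq 0$. For these, $Q(S)=2E[x'S^2x]$, so Eqs 5 and 6 are equivalent. ∎

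### 4.2 Gaussian case

We prove Eq 3 directly from Eq 8, without using the general criterion.

**The weights.** Let $\lambda>2\|H\|$ solve

$$\sum_i\frac{s_i}{\lambda-2s_i}=1. \tag{11}$$

A solution exists because the left side decreases continuously from $\infty$ to $0$ on this range. The positive numbers $p_i=1/(\lambda-2s_i)$ satisfy

$$2s_jp_j+\sum_is_ip_i=2s_jp_j+1=\lambda p_j, \tag{12}$$

which says that $p'A=\lambda p'$. If $Av=\mu v$ with $v\ne0$, taking entrywise absolute values gives $|\mu|\,p'|v|\le p'A|v|=\lambda\,p'|v|$. Thus $\lambda=\rho(A)$.

**The identity.** Let $V(u)=\sum_ip_iu_i^2$. Coordinate $i$ of $Ju$ is $u_i-\alpha x^{(i)}x'u$, so Eq 8 gives

$$EV(Ju)=V(u)-2\alpha\sum_js_jp_ju_j^2+\alpha^2\sum_j\Big(2s_jp_j+\sum_is_ip_i\Big)s_ju_j^2.$$

By Eq 12, the expression in large parentheses equals $\lambda p_j$. Hence, for every $\alpha$,

$$\boxed{EV(Ju)=V(u)+\alpha(\alpha\lambda-2)\sum_js_jp_ju_j^2.} \tag{13}$$

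**The threshold.** The sum in Eq 13 is at least $s_{\min}V(u)$. Put $q=1+\alpha(\alpha\lambda-2)s_{\min}$, and apply Eq 13 conditionally on $\eta_k$ at each step.

- If $\alpha\lambda<2$, then $0\le EV(Ju)\le qV(u)$. So $0\le q<1$ and $EV(\eta_k)\le q^kV(\eta_0)$.
- If $\alpha\lambda=2$, then $EV(\eta_k)=V(\eta_0)$.
- If $\alpha\lambda>2$, then $q>1$ and $EV(\eta_k)\ge q^kV(\eta_0)$.

Since $p_{\min}\|u\|^2\le V(u)\le p_{\max}\|u\|^2$, we conclude that $\alpha_a=2/\lambda=2/\rho(A)$. This proves Eq 3 and the three regimes stated after it. ∎

### 4.3 Further bounds

The same weights give the explicit bounds of [1] for Gaussian observations. By Eqs 11 and 12, the positive vector $v_i=s_ip_i$ sums to 1 and satisfies $Av=\lambda v$. Therefore $\lambda^n=\mathbf 1'A^nv$ is a weighted average of the column sums of $A^n$, and is at most the largest of them.

With $t=\operatorname{Tr}H$, the $j$th column sums of $A$ and $A^2$ are

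$$2s_j+t\qquad\text{and}\qquad 4s_j^2+2s_jt+2\operatorname{Tr}(H^2)+t^2.$$

Both increase strictly with $s_j$. The first gives $\alpha_m\le\alpha_a$, and the second gives

$$\frac{2}{\alpha_a^2}\le2\|H\|^2+\|H\|\operatorname{Tr}H+\operatorname{Tr}(H^2)+\frac12(\operatorname{Tr}H)^2. \tag{14}$$

In each bound, equality holds exactly when all the positive eigenvalues of $H$ are equal.

## Appendix A: A negative eigenvalue of M

The map $C\mapsto E[JCJ]$ preserves positive semidefinite matrices, but its matrix $M$ need not be positive semidefinite. Let $x$ be uniform on the two standard basis vectors of $\mathbb R^2$. Then

$$M=\operatorname{diag}\Big(\tfrac{1+(1-\alpha)^2}{2},\ 1-\alpha,\ 1-\alpha,\ \tfrac{1+(1-\alpha)^2}{2}\Big).$$

For $1<\alpha<2$, SGD converges and $M$ has a negative eigenvalue. At $\alpha=2$, that eigenvalue reaches $-1$ just as the top eigenvalue reaches $1$. The lower end of the spectrum therefore needs an argument, which Eq 10 supplies.
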